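# Optimal Row-Correlation Bounds for the Classical Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Diakonikolas recently bounded the error of the cyclic Kaczmarz method on consistent real systems in terms of the correlations among the normalized rows. Their bound combines the smallest positive singular value $\sigma_r$ with either the sum $\Phi$ of the squared correlations or the operator norm of the strictly lower triangular part of the Gram matrix. We study how far each form can be improved.

For $m$ rows and $\Phi<m/(2(m-1))$, the whole range in which $\Phi$ alone guarantees a linear rate, we find the optimal contraction factor $\rho$ exactly. The worst relative error after $k$ cycles lies between $\rho^k$ and $2\rho^{k-1}$. For unrestricted $m$ and $\Phi<1/2$, we determine this error for every $k$ up to a factor polynomial in $k$. When $\Phi$ is small, its square behaves like $\Phi^k/k!$ for the first $\ln(1/\Phi)$ cycles and eventually shrinks by about $\Phi/\ln(1/\Phi)$ per cycle, whereas the known bound gives about $\Phi$ per cycle. In contrast, the operator-norm form cannot be improved for any $k$ when $m$ is unrestricted and $\sigma_r<1$. Finally, for any fixed $\Phi<11/3$, the cyclic order is asymptotically faster than uniform random sampling once $\sigma_r$ is small enough. This fails if $11/3$ is replaced by $3.8$.

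## 1 Introduction

The method of Kaczmarz [7] solves a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{P}$$
by projecting onto one equation at a time. Rescaling an equation does not affect the iterates, so we assume throughout that the rows $a_1,\dots,a_m$ have unit norm. A cycle starts from $x_{k,0}=x_k$, performs the updates
$$x_{k,i}=x_{k,i-1}-(\langle a_i,x_{k,i-1}\rangle-b_i)\,a_i,\qquad i=1,\dots,m,$$
and ends with $x_{k+1}=x_{k,m}$. The iterates converge to the solution $x^*$ nearest to $x_0$.

Let $N$ be the strictly lower triangular part of $G=AA^\top$, and let $\sigma_r$ be the smallest positive singular value of $A$. Yu and Diakonikolas [15, Lemmas 3 and 4] proved that
$$\frac{\|x_k-x^*\|^2}{\|x_0-x^*\|^2}\le\Big(\frac{\|N\|^2}{\|N\|^2+\sigma_r^2}\Big)^k,\qquad \|N\|^2\le\Phi(A):=\sum_{i<j}\langle a_i,a_j\rangle^2.\tag{1}$$
They used (1) to explain why the cyclic order works well on weakly correlated rows, and they gave families on which the resulting rate is correct up to a constant factor.

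A constant factor in the rate changes the error exponentially in $k$, and it can decide whether the cyclic order beats the randomized one. We therefore ask for the best bounds that the quantities in (1) can support.

### 1.1 Preliminaries

All systems are real and consistent. For matrices, $\|\cdot\|$ is the operator norm and $\operatorname{spr}$ is the spectral radius. Set
$$L=I+N,\qquad T=-L^{-1}N^\top=I-L^{-1}G,\qquad e_k=x_k-x^*,\qquad s_k=L^{-1}Ae_k.$$
We use the following identities from [15, Lemma 1 and the proof of Theorem 1]:
$$e_{k+1}=e_k-A^\top s_k,\qquad \|e_{k+1}\|^2=\|e_k\|^2-\|s_k\|^2,\qquad Ae_{k+1}=-N^\top s_k.\tag{2}$$
They extend to complex error vectors by separating real and imaginary parts.

Let $M$ be the map $e_k\mapsto e_{k+1}$ on the row space of $A$. The worst relative error after $k$ cycles is $\|M^k\|$. By (2), $s_{k+1}=Ts_k$ and $MA^\top=A^\top T$, so $M$ and $T$ are similar when $G$ is invertible. Since $L+L^\top=I+G\succeq I$, we have $\|L^{-1}\|\le2$. Every positive definite $G$ with unit diagonal arises from a system, namely from $A=G^{1/2}$.

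For $m\ge2$ and $0<t<1$, define
$$\Gamma_m(t)=\frac1m\sum_{d=1}^{m-1}\big(t^{-2d/m}+t^{-1}\big),\qquad \Gamma_\infty(t)=\frac{t^{-2}-1}{2\ln(1/t)}+\frac1t.$$
Comparing the sum with an integral gives $\Gamma_m\le\Gamma_\infty$ and $\Gamma_m\to\Gamma_\infty$. The function $\Gamma_m$ decreases from $\infty$ to $2(m-1)/m$. Hence, for $0<\Phi<m/(2(m-1))$, there is a unique $\rho_m(\Phi)\in(0,1)$ with
$$\Phi\,\Gamma_m(\rho_m(\Phi))=1.$$
We define $\rho_\infty(\Phi)$ in the same way for $0<\Phi<1/2$.

### 1.2 Contributions

Our first result is the optimal linear bound in terms of $\Phi$ and $m$.

**Theorem 1 (Main Theorem).** *Let $m\ge2$, $0<\Phi<m/(2(m-1))$, and $\rho=\rho_m(\Phi)$. Every system with $m$ unit rows and $\Phi(A)\le\Phi$ satisfies, for all $k\ge1$,*
$$\|Ax_k-b\|\le\rho^{k-1}\|x_0-x^*\|,\qquad \|x_k-x^*\|\le2\rho^{k-1}\|x_0-x^*\|.$$
*Conversely, there is an $m\times m$ system with $\Phi(A)=\Phi$ and a point $x_0\ne x^*$ such that $x_k-x^*=\rho^k(x_0-x^*)$ for all $k$.*

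For $m=2$, this gives $\rho=\Phi$, the true factor of the $2\times2$ example in [15]. As $\Phi$ approaches $m/(2(m-1))$, the factor tends to one, so the range cannot be extended. The dimension-free factor satisfies
$$\rho_\infty^2=\Phi\Big(\frac{1-\rho_\infty^2}{2\ln(1/\rho_\infty)}+\rho_\infty\Big),\qquad\text{so}\qquad \rho_\infty^2\sim\frac{\Phi}{\ln(1/\Phi)}\quad(\Phi\to0).$$
In the same limit, the row-correlation form of (1) gives $(1+o(1))\Phi$.

The two sides of Theorem 1 differ by a factor $2/\rho$. This is large when the rows are weakly correlated, which is when only a few cycles are run. Our second result describes those cycles. Let $\mathcal E_k(\Phi)$ be the supremum of $\|M^k\|$ over systems of all sizes with $\Phi(A)\le\Phi$.

**Theorem 2.** *There are absolute constants $C,\Phi_0>0$ such that, for $0<\Phi\le\Phi_0$ and $1\le k\le\Phi^{-1/7}$,*
$$\frac{R_k}{Ck^3}\le\mathcal E_k(\Phi)^2\le Ck^2R_k,\qquad\text{where}\quad R_k=\max_{p\in\{1,2,\dots\}}\Big(\frac{\mathrm e\,p\,\Phi}{k+p-1}\Big)^{k+p-1}.$$
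*If also $k\le\ln(1/\Phi)$, then $R_k=(\mathrm e\Phi/k)^k$.*

Thus the worst-case error initially decays superlinearly. Later, the maximizing $p$ increases in steps. It counts how many times the dominant chains of correlations wrap around the row order.

For the remaining parameters with $\Phi<1/2$, Theorem 1 gives $\rho_\infty^k\le\mathcal E_k\le2\rho_\infty^{k-1}$, and there $1/\rho_\infty\le1/\rho_2=1/\Phi\le\max\{k^7,1/\Phi_0\}$. The two theorems therefore determine $\mathcal E_k(\Phi)$ up to a polynomial in $k$, for all $k$ and all $\Phi<1/2$.

The operator-norm form of (1) admits no such improvement.

**Theorem 3.** *Let $0<\sigma<1$, $\Lambda\ge(1-\sigma^2)/2$, and $k\ge1$. Over systems of all sizes with $\|N\|\le\Lambda$ and $\sigma_r\ge\sigma$,*
$$\sup\|M^k\|^2=\Big(\frac{\Lambda^2}{\Lambda^2+\sigma^2}\Big)^k.$$

The condition on $\Lambda$ is natural, since every system has $\|N\|\ge(1-\sigma_r^2)/2$.

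Our last result concerns larger values of $\Phi$. Let $x^{\rm RK}_j$ be the iterates of the randomized method [12] with uniform sampling. The counterpart of $\operatorname{spr}(M)^2$ for that method is
$$\varrho_{\rm RK}=\limsup_{k\to\infty}\ \sup_{x_0\ne x^*}\Big(\frac{\mathbb E\|x^{\rm RK}_{mk}-x^*\|^2}{\|x_0-x^*\|^2}\Big)^{1/k}.$$

**Theorem 4.** *Fix $\Phi\ge1$. Every system, of any size and rank, with $\Phi(A)\le\Phi$ satisfies*
$$1-\operatorname{spr}(M)^2\ge\frac{36\,\sigma_r^2}{7+3\Phi}\big(1-C_\Phi\sqrt{\sigma_r}\big),\tag{3}$$
*where $C_\Phi$ depends only on $\Phi$. If $\Phi<11/3$ and $\sigma_r$ is below a positive threshold depending only on $\Phi$, then $\operatorname{spr}(M)^2<\varrho_{\rm RK}$. On the other hand, there are systems with $\Phi(A)<3.8$ and arbitrarily small $\sigma_r$ for which $\operatorname{spr}(M)^2>\varrho_{\rm RK}$.*

For comparison, the row-correlation form of (1) gives about $\sigma_r^2/\Phi$ on the right of (3). The criterion in [15, Section 2.3], with $\|N\|^2$ bounded by $\Phi$, requires $\Phi<1/2$.

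### 1.3 Related Work

The closest work is [15], from which we take the setting and the identities (2). The triangular formulation and its energy identity also appear in the work of Oswald [8] and Oswald and Zhou [9, 10]. Their bounds involve the extreme singular values and a logarithm of the dimension or rank, and [8] uses Toeplitz examples to show that a logarithm is needed. Sun and Ye [13] showed that the cyclic order can be slower than the randomized one by a factor of order $m^2$, using strongly correlated rows. Gürbüzbalaban et al. [5] identified classes with special sign or sparsity structure on which the cyclic order is faster. Theorem 4 assumes no such structure. Hansen and Hochstenbach [6] studied fast initial convergence through the eigenvalues of the cycle operator.

Several of our tools have classical antecedents. Passing to absolute values is standard for Gauss–Seidel iterations [14]. The factorial in Theorem 2 resembles Gil's inequality $\|N^k\|\le\|N\|_F^k/\sqrt{k!}$ for nilpotent matrices [3]. The matrix $T$ is generally not nilpotent, and the terms with $p\ge2$ account for the difference.

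The weights in Lemma 1 were suggested by the variational formula of Friedland and Karlin [2], and by the use of cumulative mass as a time variable in the theory of Volterra operators [4]. Here the weights are fitted to a whole trajectory, which gives a bound at every $k$. The proof of Theorem 3 combines local Fourier analysis [1] with a conformal map.

## 2 Main results

We begin with an inequality for nonnegative matrices, which gives the upper bounds in Theorems 1 and 2. For a strictly lower triangular $P\in\mathbb R^{m\times m}$ with nonnegative entries, write
$$X_k(P)=P^\top\big((I-P)^{-1}P^\top\big)^{k-1}.$$

**Lemma 1 (Main Lemma).** *If $0<t<1$ and $\|P\|_F^2\,\Gamma_m(t)\le1$, then $\|X_k(P)\|\le t^{k-1}$ for all $k\ge1$.*

*Proof.* The matrix $X_k(P)$ is nonnegative, so it suffices to apply it to a vector $z_0\ge0$. Define nonnegative vectors by
$$z_l=Pz_l+t^{-1}P^\top z_{l-1}\quad(1\le l<k),\qquad z_k=t^{-1}P^\top z_{k-1}.$$
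Then $z_k=t^{-k}X_k(P)z_0$, and we must show that $\|z_k\|\le t^{-1}\|z_0\|$.

Collect the trajectory coordinate by coordinate, setting
$$u_j=\Big(\sum_{l=1}^{k}z_{l,j}^2\Big)^{1/2},\qquad y_j=\Big(\sum_{l=0}^{k-1}z_{l,j}^2\Big)^{1/2}.$$
The triangle inequality in $\mathbb R^k$ gives, entrywise,
$$u\le(P+t^{-1}P^\top)y.\tag{4}$$
We may assume $u\ne0$.

Define weights by $W_1=1$ and $W_{j+1}=W_j+\alpha W_j^2u_j^2$. By the intermediate value theorem, we can choose $\alpha>0$ so that $W_{m+1}=t^{-2}$. Put
$$v_j=W_ju_j,\qquad E=\sum_jW_ju_j^2,\qquad E'=\sum_jW_jy_j^2.$$
Since $v_j^2=(W_{j+1}-W_j)/\alpha$, telescoping gives
$$\sum_{i\ge j}v_i^2+t^{-2}\sum_{i<j}v_i^2=\frac{t^{-2}-1}{\alpha}\,W_j.\tag{5}$$
By the arithmetic–geometric mean inequality, $t^{-2}=\prod_j(1+\alpha W_ju_j^2)\le(1+\alpha E/m)^m$. Hence
$$\frac{t^{-2}-1}{\alpha}\le\frac{(t^{-2}-1)E}{m(t^{-2/m}-1)}=\frac Em\sum_{d=0}^{m-1}t^{-2d/m}.\tag{6}$$

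Take the inner product of (4) with $v$ and apply Cauchy–Schwarz:
$$E\le\sum_{i>j}P_{ij}(v_iy_j+t^{-1}v_jy_i)\le\|P\|_F\sqrt S,\qquad S:=\sum_{i>j}(v_iy_j+t^{-1}v_jy_i)^2.$$
Expanding the squares and using (5),
$$\begin{aligned}
S&=\frac{t^{-2}-1}{\alpha}E'+t^{-1}\Big(\sum_jv_jy_j\Big)^2-(1+t^{-1})\sum_j(v_jy_j)^2\\
&\le\frac{t^{-2}-1}{\alpha}E'+\frac{(m-1)t^{-1}-1}{m}\Big(\sum_jv_jy_j\Big)^2.
\end{aligned}$$
The last coefficient is positive, and $(\sum_jv_jy_j)^2\le EE'$. With (6), this gives $S\le\Gamma_m(t)EE'$.

It follows that $E^2\le EE'$, so $E\le E'$. The terms with $1\le l<k$ cancel from this inequality, leaving
$$\sum_jW_jz_{k,j}^2\le\sum_jW_jz_{0,j}^2.$$
Since $1\le W_j\le t^{-2}$, the lemma follows. ∎

The following claim transfers the lemma to Kaczmarz iterates.

**Claim 1.** *Let $P_{ij}=|N_{ij}|$. For $k\ge1$, we have $\|Ae_k\|\le\|X_k(P)\|\,\|e_0\|$ and $\|M^k\|\le2\|X_k(P)\|$.*

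*Proof.* Expanding $L^{-1}=\sum_{q\ge0}(-N)^q$ shows that $X_k(P)$ dominates $N^\top T^{k-1}$ entrywise in absolute value, and hence in norm. By (2), $Ae_k=-N^\top T^{k-1}s_0$ and $\|s_0\|\le\|e_0\|$. This proves the first bound. Also by (2), and because $e_l\to0$,
$$\|e_k\|^2=\sum_{l\ge0}\|T^ks_l\|^2\le\|T^k\|^2\|e_0\|^2.$$
Finally, $\|T^k\|\le\|L^{-1}\|\,\|N^\top T^{k-1}\|\le2\|X_k(P)\|$. ∎

The lower bounds in Theorems 1 and 2 come from one family. Given $0<t<1$ and $0<\Phi<m/(2(m-1))$, let $G$ have unit diagonal and off-diagonal entries
$$G_{ij}=-c_{|i-j|},\qquad c_d=\frac1m\sqrt{\frac{\Phi}{\Gamma_m(t)}}\,\big(t^{-d/m}+t^{-(m-d)/m}\big).\tag{7}$$

**Claim 2.** *The matrix (7) is positive definite and has $\sum_{i<j}G_{ij}^2=\Phi$. Given $s\in\mathbb R^m$, the sequence $\xi_{lm+i}=(T^ls)_i$, $l\ge0$, $1\le i\le m$, is determined by its first $m$ terms and the recurrence*
$$\xi_h=\sum_{d=1}^{m-1}c_d\,\xi_{h-d}\qquad(h>m).\tag{8}$$

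*Proof.* Since $c_d=c_{m-d}$, we have $\sum_{i<j}G_{ij}^2=\frac m2\sum_dc_d^2=\Phi$. The matrix $G-I$ has trace zero and squared Frobenius norm $2\Phi$. Each of its eigenvalues $\mu$ therefore satisfies $\mu^2+\mu^2/(m-1)\le2\Phi$, so $|\mu|<1$. The recurrence is the identity $LT^{l+1}s+N^\top T^ls=0$ written row by row, again using $c_d=c_{m-d}$. ∎

*Proof of Theorem 1.* The upper bounds follow from Claim 1 and Lemma 1 with $t=\rho$.

For the converse, take (7) with $t=\rho$. Then
$$\sum_{d=1}^{m-1}c_d\,\rho^{-d/m}=\sqrt{\Phi\,\Gamma_m(\rho)}=1,$$
so $\xi_h=\rho^{h/m}$ solves (8). Thus $s=(\rho^{i/m})_{i=1}^m$ satisfies $Ts=\rho s$. Choosing $e_0=A^\top s$ gives $e_k=\rho^ke_0$. ∎

### 2.1 Worst-Case Error over a Finite Number of Cycles

To prove Theorem 2, we split $X_k(P)$ into homogeneous parts and apply Lemma 1 with a different $t$ to each part. The family (7) then nearly attains the bound for the dominant part.

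*Proof of Theorem 2.* Throughout, $C$ denotes absolute constants, and $\beta=\ln(1/\Phi)$ is sufficiently large. We write $t=\mathrm e^{-\theta/2}$ and
$$\psi(\theta)=\mathrm e^{-\theta}\,\Gamma_\infty(t)=\frac{1-\mathrm e^{-\theta}}{\theta}+\mathrm e^{-\theta/2}\le2.$$
For integers $p\ge1$, put $q_p=k+p-1$, $\theta_p=q_p/p$, and
$$F(p)=(\mathrm e\Phi/\theta_p)^{q_p}=\min_{\theta>0}\ \mathrm e^{p\theta}(\Phi/\theta)^{q_p}.\tag{9}$$
Then $R_k=\max_pF(p)$. If $k\le\beta$, taking $\theta=k$ in (9) gives $F(p)\le F(1)(\mathrm e^k\Phi/k)^{p-1}\le F(1)$. This proves the last assertion of the theorem.

Let $p_0$ be the largest $p$ with $\theta_p\ge\beta/3$, and let $p_0=1$ if there is none. Since $\theta_p=1+(k-1)/p$, we have $p_0\le k$ and $1\le\theta_{p_0}\le2\theta_{p_0+1}<2\beta/3$. Taking $\theta=\theta_{p_0}$ in (9) shows that $F(p)\le F(p_0)$ for $p>p_0$. Moreover,
$$\big(\theta_p\psi(\theta_p)\big)^{q_p}\le\exp\big(q_p\theta_p\mathrm e^{-\theta_p/2}\big)\le C\qquad(p\le p_0).\tag{10}$$
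Indeed, for $p=1$ the exponent is $k^2\mathrm e^{-k/2}$. For $2\le p\le p_0$ it is at most $2\Phi^{-1/7}(\beta/3)\Phi^{1/6}$.

*Upper bound.* Let $P_{ij}=|N_{ij}|$. Expand $X_k(P)=\sum_{p\ge1}Y_p$, where $Y_p$ is nonnegative and homogeneous of degree $q_p$ in $P$. For any $\theta>0$, Lemma 1 applies to $P/\mu$ with $\mu^2=\Phi\,\Gamma_\infty(t)$. By nonnegativity, $\mu^{-q_p}\|Y_p\|\le\|X_k(P/\mu)\|\le t^{k-1}$. Equivalently,
$$\|Y_p\|^2\le\mathrm e^{p\theta}\big(\Phi\,\psi(\theta)\big)^{q_p}.$$
For $p\le p_0$, the choice $\theta=\theta_p$ and (10) give $\|Y_p\|^2\le CF(p)$. For $p>p_0$, the choice $\theta=\theta_{p_0}$ gives
$$\|Y_p\|^2\le CF(p_0)\,(2\Phi^{1/3})^{p-p_0}.$$
Summing over $p$ yields $\|X_k(P)\|\le Ck\sqrt{R_k}$, and Claim 1 finishes the upper bound.

*Lower bound.* Choose $p\le p_0$ with $F(p)=R_k$, and write $q=q_p$, $\theta=\theta_p$. Take the matrix (7) with $t=\mathrm e^{-\theta/2}$, and let $m\to\infty$ through multiples of $4q$.

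By (8), the entry $(T^k)_{ij}$ is a sum of positive products $c_{d_1}c_{d_2}\cdots$. The sum runs over sequences of steps in $\{1,\dots,m-1\}$ with total length $km+i-j$ and with $j+d_1>m$. We keep only the sequences with exactly $q$ steps. Their total length is at least $(k-1)m$, and $c_d\ge m^{-1}\sqrt{\Phi/\Gamma_\infty(t)}\,t^{-d/m}$. Each therefore contributes at least
$$m^{-q}\big(\Phi/\Gamma_\infty(t)\big)^{q/2}\,t^{-(k-1)}=m^{-q}\big(\Phi/\psi(\theta)\big)^{q/2}\mathrm e^{-q/2}.\tag{11}$$

Restrict to $i\le m/(4q)$ and $j>m-m/(4q)$. Substituting $y_l=m-d_l$ turns each sequence into a composition of $D=(p-1)m+j-i$ into $q$ positive parts. Every composition whose parts are all smaller than $j$ arises in this way. Since $(p-\frac1{2q})m\le D<pm$, the total number of compositions is
$$\binom{D-1}{q-1}\ge(1-o(1))\,\frac{(pm)^{q-1}}{2\,(q-1)!}.$$
If $p=1$, all parts are smaller than $j$. If $p\ge2$, the fraction of compositions having some part at least $j$ is at most
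$$q\,\frac{\binom{D-j}{q-1}}{\binom{D-1}{q-1}}\le q\Big(1-\frac{j-1}{D-1}\Big)^{q-1}\le q\,\mathrm e^{1-\theta}\le2\mathrm e\,\Phi^{1/3-1/7}\le\frac12.$$

Multiplying the count by (11) bounds from below every entry in a square block of $T^k$ of size $m/(4q)$. Consequently,
$$\|T^k\|\ge(1-o(1))\,\frac{p^q}{16\,p\,q!}\big(\Phi/\psi(\theta)\big)^{q/2}\mathrm e^{-q/2}.$$
Using $q!\le\mathrm e\sqrt q\,(q/\mathrm e)^q$ and (10), we obtain $\|T^k\|^2\ge F(p)/(Cp^2q)\ge R_k/(Ck^3)$ for large $m$.

The eigenvalues of $G$ lie within $\sqrt{2\Phi}$ of one. The relation $M^kA^\top=A^\top T^k$ then gives $\|M^k\|\ge\|T^k\|/2$. ∎

### 2.2 Tightness of the Operator-Norm Bound

The gains above come from the Frobenius constraint on $N$. If only $\|N\|$ is constrained, long Toeplitz systems can lose nothing in (1) for any prescribed number of cycles.

*Proof of Theorem 3.* The upper bound is (1). For the lower bound, consider
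$$\Omega=\{\zeta\in\mathbb C:\ |\zeta|<\Lambda,\ \ 1+2\operatorname{Re}\zeta>\sigma^2\}.$$
This domain is convex, contains zero, and is symmetric under conjugation. The conformal map $g$ from the unit disk onto $\Omega$ with $g(0)=0$ and $g'(0)>0$ therefore has real Taylor coefficients.

Fix $\zeta=g(\eta\,\mathrm e^{\mathrm i\phi})\in\Omega$ with $0<\eta<1$. Write $f(z)=g(\eta z)=\sum_{d\ge1}f_dz^d$, and note that $\sum_d|f_d|<\infty$. Define $N_{ij}=f_{i-j}$ for $m\ge i>j\ge1$. This matrix is a finite section of the Toeplitz operator with symbol $f$, so
$$\|N\|\le\Lambda,\qquad \sigma^2I\preceq G:=I+N+N^\top\preceq(1+2\Lambda)I.$$

Let $u_j=\mathrm e^{-\mathrm ij\phi}/\sqrt m$. As $m\to\infty$, summability of the coefficients gives $\|Nu-\zeta u\|\to0$ and $\|N^\top u-\bar\zeta u\|\to0$. Put $\lambda=-\bar\zeta/(1+\zeta)$. Since $\|L^{-1}\|\le2$, we have $\|Tu-\lambda u\|\to0$. Since $\|T\|\le2\Lambda$, also $\|T^ku-\lambda^ku\|\to0$.

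Applying $M^k$ to $A^\top u$, whose norm is at least $\sigma$, shows that
$$\liminf_{m\to\infty}\|M^k\|^2\ge|\lambda|^{2k}=\Big(\frac{|\zeta|^2}{|\zeta|^2+1+2\operatorname{Re}\zeta}\Big)^k.$$
The assumption on $\Lambda$ provides a boundary point of $\Omega$ with $|\zeta|=\Lambda$ and $1+2\operatorname{Re}\zeta=\sigma^2$. Let $\zeta$ tend to that point. ∎

### 2.3 How Much Correlation Can the Cyclic Order Tolerate?

Write $L=\frac12(I+G+K)$, where $K=N-N^\top$. When $\sigma_r$ is small, the slow part of the iteration is governed by the compression of $K$ to the near-kernel of $G$. The next lemma bounds this compression. Its proof uses the fact that the data are real.

**Lemma 2.** *Let $B\in\mathbb R^{m\times m}$ be symmetric, and let $K_{ij}=\operatorname{sgn}(i-j)B_{ij}$. Suppose that $U=(u_1,u_2)\in\mathbb R^{m\times2}$ has orthonormal columns and $BU=-U$. Then*
$$(u_1^\top Ku_2)^2\le\frac{\|B\|_F^2}{6}-\frac29.$$

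*Proof.* Let $\gamma_i^\top$ be the rows of $U$, and set
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad H_{ij}=\tfrac12\operatorname{sgn}(i-j)\,\gamma_i^\top J\gamma_j,\qquad Q=I-UU^\top.$$
The matrix $H$ is symmetric, $\|H\|_F^2=\frac14\|UJU^\top\|_F^2=\frac12$, and $u_1^\top Ku_2=\operatorname{tr}(BH)$. Let $a=\operatorname{tr}(U^\top HU)$. We claim that
$$\|QHQ\|_F^2\le\tfrac16-\tfrac32a^2.\tag{12}$$
Given (12), use $B=QBQ-UU^\top$ and Cauchy–Schwarz twice:
$$|\operatorname{tr}(BH)|\le|a|+\sqrt{\|B\|_F^2-2}\,\sqrt{\tfrac16-\tfrac32a^2}\le\sqrt{\tfrac23+\|B\|_F^2-2}\,\sqrt{\tfrac16}.$$
This is the asserted inequality.

To prove (12), let $\Sigma$ be the polygonal path from $-I/2$ to $I/2$ with successive increments $\gamma_i\gamma_i^\top$. Parametrize it by half its trace:
$$\Sigma(\tau)=\tau I+Z(\tau),\qquad Z=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},\qquad -\tfrac12\le\tau\le\tfrac12.$$
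The increments have rank at most one, so the planar curve $z=(z_1,z_2)$ has $|z'|=1$ almost everywhere. Also $z(\pm\frac12)=0$.

Because $\gamma_i^\top J\gamma_i=0$, row $i$ of $HU$ equals $\gamma_i^\top J\Sigma(\tau)$ at every point of the $i$th segment. Using $ZJ=-JZ$ and $Z^2=|z|^2I$, and integrating by parts, we get
$$\|HU\|_F^2=\int\operatorname{tr}\big((I-Z')\Sigma^2\big)=\int\big(2\tau^2+2|z|^2-4\tau\langle z,z'\rangle\big)=\frac16+4\int|z|^2$$
and
$$U^\top HU=\int\Sigma'J\Sigma=2J\int Z+\Big(\int(z_1'z_2-z_2'z_1)\Big)I.$$

Put $\bar z=\int z$ and $V=\int|z-\bar z|^2$. The last identity gives
$$a=2\int(z_1'z_2-z_2'z_1),\qquad \|U^\top HU\|_F^2=8|\bar z|^2+\frac{a^2}{2}.$$
The curve is closed, so $z$ may be replaced by $z-\bar z$ in the integral for $a$. Hence $a^2\le4V$, and
$$\|QHQ\|_F^2=\|H\|_F^2-2\|HU\|_F^2+\|U^\top HU\|_F^2=\frac16-8V+\frac{a^2}{2}\le\frac16-\frac32a^2.$$
This proves (12). ∎

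*Proof of Theorem 4.* We treat the three assertions in order.

**The rate bound.** Write $\sigma=\sigma_r$. Implied constants depend only on $\Phi$. By enlarging $C_\Phi$, we may assume that $\sigma$ is small. Note that $\|L\|=O(1)$.

Let $\Pi$ be the spectral projector of $G$ for the interval $[0,\sigma]$. Suppose that $U$ has two real orthonormal columns in the range of $\Pi$, and put $Q=I-UU^\top$. Lemma 2 applies to $B=QGQ-I$, which differs from $G-I$ by at most $2\|GU\|_F=O(\sigma)$ in Frobenius norm. The norm of a real skew-symmetric matrix is the maximum of its bilinear form over orthonormal pairs. Since $\|G-I\|_F^2\le2\Phi$, we conclude that
$$\|\Pi K\Pi\|\le\sqrt{(3\Phi-2)/9}+O(\sigma).$$
This also holds if $\Pi$ has rank one, since then $\Pi K\Pi=0$. By skew-symmetry, $\|\Pi(I+K)\Pi\|^2=1+\|\Pi K\Pi\|^2$. Therefore
$$\|\Pi L\Pi\|\le\nu+O(\sigma),\qquad \nu^2:=\frac{7+3\Phi}{36}.$$

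Let $x$ be a complex unit eigenvector of $M$ whose eigenvalue $\lambda$ has maximal modulus, and put $s=L^{-1}Ax$. By (2),
$$\|s\|^2=1-|\lambda|^2,\qquad A^\top s=(1-\lambda)x.$$
If $\|s\|>\sigma/\nu$, then (3) holds. Otherwise $\|Ax\|=\|Ls\|=O(\sigma)$. Since $A^\top s$ is a multiple of $x$, we have $\|A^\top s\|\le\|Ax\|\,\|s\|$, and so
$$\|(I-\Pi)s\|\le\frac{\|A^\top s\|}{\sqrt\sigma}=O(\sqrt\sigma)\|s\|.$$

The component of $x$ along right singular vectors with squared singular value above $\sigma$ has squared norm at most $\|Ax\|^2/\sigma=O(\sigma)$. The rest of $x$ lies in the row space, where all singular values are at least $\sigma$. Thus
$$\sigma(1-O(\sigma))\le\|\Pi Ax\|=\|\Pi Ls\|\le\big(\nu+O(\sqrt\sigma)\big)\|s\|,$$
which proves (3).

**The comparison for $\Phi<11/3$.** Start the randomized method with its error along a right singular vector for $\sigma_r$. The mean error is then multiplied by $1-\sigma_r^2/m$ at each step [11]. As observed in [15, Section 2.3], Jensen's inequality gives
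$$\varrho_{\rm RK}\ge(1-\sigma_r^2/m)^{2m}\ge1-2\sigma_r^2.$$
Since $36/(7+3\Phi)>2$, the claim follows from (3).

**The example.** For odd $l>0$ with $l\ne5$, put $\eta_l=10/(l^2-25)$. Let $\mathcal I=\{1,7,9,11,13,15,17\}$, and define
$$\delta_3=-0.999,\qquad \delta_5=-1,\qquad \delta_l=\tfrac{17}{8}\eta_l\quad(l\in\mathcal I),$$
with all other $\delta_l$ zero. Direct summation gives $S:=\sum_{l\in\mathcal I}\eta_l^2\in(0.3987,0.3988)$.

Let $m$ be large and even. For odd $l$ with $|l|<m$, the vectors $f_l=m^{-1/2}(\mathrm e^{\mathrm i\pi lj/m})_{j=1}^m$ form an orthonormal basis. Set
$$G_0=\sum_lg_lf_lf_l^*,\qquad g_l=\chi\,(1+\delta_{|l|}),$$
where $\chi=1+O(1/m)$ is chosen so that $\sum_lg_l=m$. The matrix $G_0$ is real and positive semidefinite, with unit diagonal and kernel $\mathcal N=\operatorname{span}(f_5,f_{-5})$. As $m\to\infty$, its sum of squared correlations tends to
$$\sum_{l>0}\delta_l^2=1+0.999^2+(17/8)^2S<3.799.$$

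Let $L_0$ be the lower triangular part of $G_0$, including the diagonal. Every $m$th root of unity $\omega\ne1$ satisfies $\sum_{d=0}^{m-1}(1-d/m)\omega^d=1/(1-\omega)$. Hence
$$f_5^*L_0f_5=\frac1m\sum_{l\ne5}\frac{g_l}{1-\mathrm e^{\mathrm i\pi(l-5)/m}}=\frac{1+\mathrm i\kappa}{2},\qquad \kappa=\frac1m\sum_{l\ne5}g_l\cot\frac{\pi(l-5)}{2m}.$$
The cotangents sum to zero, so
$$\kappa\longrightarrow\frac2\pi\sum_{l\ne5}\frac{\delta_{|l|}}{l-5}=\frac2\pi\Big(\frac1{10}+0.999\cdot\frac58+\frac{17}8S\Big)>\frac2\pi\cdot1.5716>1.$$
Fix $m$ so large that $\kappa>1$ and the sum of squared correlations is below $3.8$. The compression $L_{\mathcal N}$ of $L_0$ to $\mathcal N$ is $\frac12I$ plus a real skew-symmetric $2\times2$ matrix. Its eigenvalues are therefore $(1\pm\mathrm i\kappa)/2$.

Now take $G=(1-\epsilon)G_0+\epsilon I$ and $A=G^{1/2}$. Then $\Phi(A)<3.8$ and $\sigma_r^2=\epsilon$. The number $1-\epsilon\zeta$ is an eigenvalue of $T$ exactly when $\det(G-\epsilon\zeta L)=0$. In a basis adapted to $\mathcal N\oplus\mathcal N^\perp$, divide the first two rows of this matrix by $\epsilon$. As $\epsilon\to0$, the resulting determinant converges locally uniformly to
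$$\det(I-\zeta L_{\mathcal N})\,\det(G_0|_{\mathcal N^\perp}).$$
By Hurwitz's theorem, it has a root tending to $2/(1+\mathrm i\kappa)$. Consequently,
$$\operatorname{spr}(M)^2\ge1-\frac{4\epsilon}{1+\kappa^2}+o(\epsilon).\tag{13}$$

It remains to bound $\varrho_{\rm RK}$ from above. Let $\Pi$ now project onto $\mathcal N$. For small $\epsilon$, the eigenvalues of $G$ on $\mathcal N^\perp$ exceed a fixed $g>0$. Also $\|\Pi a_i\|^2\le\operatorname{tr}(\Pi G)=2\epsilon$. One random step $x\mapsto x^+$ on the error therefore satisfies
$$\mathbb E\|\Pi x^+\|^2\le\Big(1-\frac{2\epsilon}{m}\Big)\|\Pi x\|^2+\frac{2\epsilon}{m}\|Ax\|^2,\qquad \mathbb E\|x^+\|^2=\|x\|^2-\frac1m\|Ax\|^2.$$
For $\mathcal V(x)=\|\Pi x\|^2+3\epsilon\|x\|^2$ and $6\epsilon\le g$, these give
$$\mathbb E\,\mathcal V(x^+)\le\mathcal V(x)-\frac{2\epsilon}{m}\|\Pi x\|^2-\frac{\epsilon g}{m}\|(I-\Pi)x\|^2\le\Big(1-\frac{2\epsilon}{m(1+3\epsilon)}\Big)\mathcal V(x).$$
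Thus $\varrho_{\rm RK}\le1-2\epsilon+O(\epsilon^2)$. Since $\kappa>1$, this is smaller than the right side of (13) for all sufficiently small $\epsilon$. ∎

## 3 Conclusion

For $\sigma_r<1$, the operator-norm bound of [15] is optimal among dimension-free bounds in its parameters. The row-correlation bound is not. We found the optimal factor wherever $\Phi$ alone guarantees a rate, and, for $\Phi<1/2$, the dimension-free worst-case error up to a polynomial in the number of cycles.

We did not determine the polynomial factor in Theorem 2, or the optimal joint dependence on $\Phi$ and $\sigma_r$ for real systems. For small $\sigma_r$, the amount of correlation at which random sampling can first overtake the cyclic order is located only within $[11/3,\,3.8]$.
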